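\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dM}{\mathsf{d}}
\newcommand{\dH}{\mathsf{d}_{\mathrm H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Minimax Rates for the State Means of Topological\\ Hidden Markov Models with Generic Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

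\begin{document}
\maketitle

\begin{abstract}
Without a separation assumption, the means of a $p$-component Gaussian mixture cannot be estimated from $T$ independent observations at a rate faster than $T^{-1/(4p-2)}$. We show that generic Markov dependence stops this deterioration at $T^{-1/10}$. Consider a stationary hidden Markov model with a known number $p$ of states, whose unknown transition matrix lies in a compact subset $\K$ of an explicit open set of full measure. The emissions are Gaussian measures on a separable locally convex space, with arbitrary means and unknown, state dependent covariances. Let $\sigma$ and $w$ bound the weak standard deviation and the expected size of the noise in a continuous seminorm $q$. We estimate all of the state means in $q$ at the rate
\[
\sigma T^{-1/(2m)}+\sqrt{\sigma w}\,T^{-1/4}+wT^{-1/2},
\]
where $m\in\{3,4,5\}$ is explicit and equals $5$ for every $p\ge6$. The constants depend on $p$, $\K$ and the confidence level, but not on the space. When $\K$ is the closure of its interior, this is the minimax rate for every infinite dimensional seminorm, and its first term is unavoidable even on the real line with known noise. Genericity cannot be replaced by invertibility: for some invertible chains, the exponent $1/(4p-2)$ returns.
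\end{abstract}

\tableofcontents

\section{Introduction}

Statistical inference for the Hidden Markov Model (HMM) goes back to \citet{BP}, who studied observations in a finite alphabet. The observation space has been enlarged many times since then. In the Topological Hidden Markov Model (THMM) of \citet{KLH}, it is a locally convex topological vector space (LCTVS), and each state emits a shifted copy of one Gaussian measure. Those authors fit the shifts with a Baum-Welch algorithm built on the Onsager-Machlup functional, and they prove that its limit points are critical points of their analogue of the likelihood. This leaves open how accurately the true state means can be recovered. It also requires the analyst to choose one covariance for all of the states, a restriction that they propose to lift in future work.

The question of accuracy is hardest when states resemble one another. For example, in the sleep data of \citet{KLH}, the waking state is found fairly easily, while the REM and non-REM states produce similar curves and are often confused. For independent observations, the cost of such resemblance is well understood. The minimax rate for a mixture with $p$ components is $T^{-1/(4p-2)}$ \citep{HK,WY}, so that every additional component worsens the exponent. The one dimensional marginal of an HMM is such a mixture, and one may ask how much of this cost is recovered from the time ordering.

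This article answers that question for almost every transition matrix. Let $\K$ be a compact set of transition matrices that are \emph{generic} in the sense of Section~\ref{sec:generic}. Let each state emit its own unknown Gaussian measure, whose noise has weak standard deviation at most $\sigma$ and expected size at most $w$ in a seminorm $q$. Theorem~\ref{thm:upper} estimates the $p$ state means in $q$, with their multiplicities, at the rate
\begin{equation}\label{eq:rate}
\psi_T=\frac{\sigma}{T^{1/(2m)}}+\frac{\sqrt{\sigma w}}{T^{1/4}}+\frac{w}{T^{1/2}},
\end{equation}
where $m\le5$ is given by \eqref{eq:m} below. The means need not be separated, bounded, or members of a Cameron-Martin space. Theorem~\ref{thm:lower} shows that all three terms are necessary when $\K$ is the closure of its interior and $q$ is infinite dimensional. Thus, for fixed $\sigma$ and $w$, the minimax rate over such a set $\K$ is $T^{-1/10}$ for six states and for any larger number of states. Only the constants change with $p$. Theorem~\ref{thm:except} shows that an exceptional set of matrices must be excluded, and that it contains invertible ones.

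The number five arises as follows. Products of observations taken at distinct times have expectations that do not involve the noise. To read off the means from such products, we need one factor at the present time, and enough factors on each side to span all functions of the present state. For a generic chain, we show that two factors on each side suffice for \emph{every} nonconstant configuration of means. On the other hand, when $p\ge6$ there are configurations for which one factor is insufficient on both sides. At these configurations, the means can be moved without changing any moment of order four or less.

For independent data in $\R^d$ with identity covariance and bounded means, \citet{DWYZ} obtained the minimax rate $T^{-1/(4p-2)}+(d/T)^{1/4}$. Unknown covariances make the independent problem harder; see \citet{HP}, where the rate for two components is $T^{-1/12}$, and \citet{Bui}. For HMMs, identifiability with unknown emission laws is treated by \citet{GR} and \citet{AHL}. The spectral estimators of \citet{HKZ} and \citet{AHK} have error bounds that diverge as states merge. \citet{HGKD} treat models in which both the transitions and the emissions are generic, whereas our bounds hold uniformly over the means. Sharp results near the independent case are due to \citet{AGN} for two states, and \citet{PLRH} study the effect of the separation of Gaussian emissions on recovery. To our knowledge, a minimax exponent that stays bounded away from zero as $p$ grows is new even on the real line.

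Several of our tools are borrowed. The factorization of moments into past, present and future is that of \citet{AMR} and of the spectral literature above. Reduction to the span of the means follows \citet{DWYZ}, and the use of lagged covariances to remove unknown functional noise follows \citet{BYZ}. The ratio $w^2/\sigma^2$ plays the role of the effective rank of \citet{KL}. The passage from matching moments to small divergence is as in \citet{WY} and \citet{BNR}.

Sections~\ref{sec:notation} to~\ref{sec:generic} give the notation, the model, and the definition of a generic matrix. The estimator is described in Section~\ref{sec:algorithms}, and Section~\ref{sec:spaces} specializes the rate to some familiar spaces. All theorems are stated and proved in Section~\ref{sec:theory}. Open questions are collected in Section~\ref{sec:future}.

\subsection{Definitions and Notation}\label{sec:notation}

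Let $X$ be a real LCTVS, and let $q\ne0$ be a continuous seminorm on $X$. We assume that $X$ has a countable $q$-dense subset. We call $q$ \emph{infinite dimensional} if $X/\{q=0\}$ is infinite dimensional. Write $\F=\{f\in X^*:|f|\le q\}$. By the Hahn-Banach theorem, for any linear subspace $V$,
\begin{equation}\label{eq:HB}
\dist_q(x,V)=\sup\{f(x): f\in\F,\ f|_V=0\}.
\end{equation}

\begin{definition}[Noise Levels]
For a centred Radon Gaussian measure $\gamma$ on $X$, set
\[
\sigma(\gamma)^2=\sup_{f\in\F}\int f^2\,d\gamma,\qquad w(\gamma)=\int q\,d\gamma .
\]
\end{definition}

Equivalently, $\sigma(\gamma)$ is the supremum of $q$ over the unit ball of the Cameron-Martin space $H(\gamma)$. See \citet{Bog} for this and other standard facts on Gaussian measures.

\begin{definition}[Losses]
The matching distance between $h,h'\in X^p$ is
\[
\dM(h,h')=\min_{\tau}\max_{j} q(h_j-h'_{\tau(j)}),
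\]
where $\tau$ ranges over permutations. We write $\dH(h,h')$ for the Hausdorff distance in $q$ between the sets $\{h_j\}$ and $\{h'_j\}$. Thus $\dH\le\dM$.
\end{definition}

Euclidean norms of vectors and tensors are written $|\cdot|$. The entrywise product is $\circ$, the column vector of ones is $\one$, and $e_j$ is the $j$th coordinate vector. Probability vectors are rows. Topological notions and Lebesgue measure for stochastic matrices refer to the affine space $\{A:A\one=\one\}$.

\subsection{The Hidden Markov Model}\label{sec:model}

Fix $p\ge2$. Let $(s_t)$ be a stationary Markov chain on $\{1,\ldots,p\}$ with transition matrix $A=(a_{ij})$ and stationary law $\pi$. We observe
\[
O_t=h_{s_t}+\xi_t,\qquad t=1,\ldots,T.
\]
Given the states, the $\xi_t$ are independent, and $\xi_t$ has the centred Radon Gaussian law $\gamma_{s_t}$.

Let $\K$ be a nonempty compact set of stochastic matrices with positive entries, and let $0<\sigma\le w$. The class $\M(\K,\sigma,w)$ consists of all such models with
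\[
A\in\K,\qquad h\in X^p,\qquad \sigma(\gamma_j)\le\sigma,\qquad w(\gamma_j)\le w .
\]
The nonparametric model of \citet{KLH} is the case in which every $\gamma_j$ equals a known $\gamma$ and every $h_j$ lies in $H(\gamma)$.

We fix a failure probability $\delta\in(0,1)$. The positive constants $c,C,C_1,C_2,T_0$, and those implicit in $O(\cdot)$, depend only on $p$, $\K$ and $\delta$. In Section~\ref{sec:stability} they may also depend on a Euclidean dimension $d$, which is later set equal to $p$. The values of $c$ and $C$ may change from line to line.

\subsection{Generic Transition Matrices}\label{sec:generic}

Suppose that $A$ has positive entries and distinct nonzero eigenvalues $\lambda_0=1,\lambda_1,\ldots,\lambda_{p-1}\in\C$. Choose right eigenvectors $v_0=\one,v_1,\ldots,v_{p-1}$ and left eigenvectors $u_0=\pi,u_1,\ldots,u_{p-1}$ forming dual bases. The time reversal
\[
\tilde A=\diag(\pi)^{-1}A^\top\diag(\pi)
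\]
has the same eigenvalues, with left eigenvectors $\tilde u_a=\pi\circ v_a^\top$.

\begin{definition}[Generic Matrix]\label{def:generic}
Such a matrix is \emph{generic} if (G1) holds for both $A$ and $\tilde A$, and (G2) holds for $A$. Here $I,J,J'$ range over the subsets of $\{1,\ldots,p-1\}$.
\begin{itemize}
\item[(G1)] If $I$ is nonempty and $a\notin I\cup\{0\}$, then the matrix $\big(u_a(v_b\circ v_c)\big)_{b,c\in I}$ is invertible.
\item[(G2)] If $|J|+|J'|\le p-1$, then the rows $\pi$, $(u_a)_{a\in J}$, $(\tilde u_a)_{a\in J'}$ are linearly independent. If $|J|+|J'|\le p-2$, then their span contains no $(e_i-e_j)^\top$ with $i\ne j$.
\end{itemize}
\end{definition}

These conditions do not involve the emissions. By Lemma~\ref{lem:generic}, they define an open set of full measure. A compact set of generic matrices can therefore contain all but an arbitrarily small fraction of the stochastic matrices.

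Let $\kappa(A)=1$ if $A$ has a real eigenvalue other than $1$, and let $\kappa(A)=2$ otherwise. Define
\begin{equation}\label{eq:m}
m(A)=3+\min\left\{2,\left\lfloor\frac{p-2}{\kappa(A)}\right\rfloor\right\},\qquad m=\max_{A\in\K}m(A).
\end{equation}
The resulting exponents $1/(2m(A))$ are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
\hline
& $p=2$ & $p=3$ & $p=4$ & $p=5$ & $p\ge6$\\
\hline
generic, $\kappa=1$ & $1/6$ & $1/8$ & $1/10$ & $1/10$ & $1/10$\\
generic, $\kappa=2$ & -- & $1/6$ & -- & $1/8$ & $1/10$\\
\hline
independent data, known noise & $1/6$ & $1/10$ & $1/14$ & $1/18$ & $1/(4p-2)$\\
\hline
\end{tabular}
\end{center}

\section{Estimation Algorithms}\label{sec:algorithms}

The estimator has a finite dimensional core, given in Algorithm~\ref{alg:moment}. Algorithm~\ref{alg:full} reduces the general problem to that core. The tuning constants $C_1$ and $C_2$ are fixed in the proofs. If a step cannot be carried out, the output is arbitrary.

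\subsection{Lagged Moments}

Let $L=4p+1$. A \emph{pattern} is a set $G\subset\{0,\ldots,L\}$ with $1\le|G|\le5$. A \emph{candidate} $(\pi',A',\mu')$ consists of any $p\times p$ stochastic matrix $A'$, a stationary law $\pi'$ for it, and points $\mu'_1,\ldots,\mu'_p\in\R^d$. Let $(s'_t)$ be its stationary chain. For data $Y_1,\ldots,Y_{n+L}\in\R^d$ and a centre $z\in\R^d$, put
\[
\hat M_G(z)=\frac1n\sum_{t=1}^n\bigotimes_{g\in G}(Y_{t+g}-z),\qquad
M'_G(z)=\E\bigotimes_{g\in G}(\mu'_{s'_g}-z).
\]

\begin{algo}[Moment Fit]\label{alg:moment}
The inputs are the data and a noise level $\sigma$. Call a candidate \emph{feasible} if, for every pattern $G$,
\[
\big|\hat M_G(\mu_1')-M_G'(\mu_1')\big|\le C_1(\sigma+\diam\mu')^{|G|}\,n^{-1/2}.
\]
Return a feasible candidate of least diameter.
\end{algo}

The feasible set is closed, and the patterns of size one bound $\mu'$ once its diameter is bounded. Hence, if there is a feasible candidate, the minimum is attained on a compact set. Ties are broken lexicographically.

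\subsection{Reduction to Finite Dimensions}

\begin{algo}[State Means]\label{alg:full}
Cut the series into three consecutive segments of length $\lfloor T/3\rfloor$. Set
\[
n=\lfloor T/3\rfloor-L,\qquad \omega=\sqrt{\sigma w}\,n^{-1/4}+wn^{-1/2},\qquad \rho=2\sigma\sqrt{p\log T}.
\]
\begin{enumerate}
\item \textbf{Find a subspace.} From the first segment, form
\[
N(f)=\max_{1\le g\le p}\Big|\frac1n\sum_{t=1}^nf(O_t)f(O_{t+g})\Big|.
\]
Enumerate the subspaces spanned by $p$ elements of a countable $q$-dense set. Take the first subspace $V$ such that $N(f)\le C_2\omega^2$ for all $f\in\F$ vanishing on $V$.

\item \textbf{Take coordinates.} Choose $z_1,\ldots,z_p\in V$ with $q(z_a)\le1$, and $f_1,\ldots,f_p\in\F$, such that $\Pi x=\sum_af_a(x)z_a$ satisfies $q(x-\Pi x)=0$ on $V$. These exist by Auerbach's lemma and the Hahn-Banach theorem, padding with zeros if necessary. Put $Y_t=(f_a(O_t))_{a\le p}\in\R^p$.

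\item \textbf{Close large gaps.} Join two points $Y_t$ of the second segment if their distance is at most $4\rho$. Number the connected components $k=1,2,\ldots$, and choose a point $y_k$ in each. Assign each $Y_t$ of the third segment to its nearest component $k$, and replace it by $Y_t-y_k+30p\rho k\,e_1$.

\item \textbf{Fit and undo.} Run Algorithm~\ref{alg:moment} on the modified third segment with noise level $\sqrt p\,\sigma$, obtaining $(\pi',A',\mu')$. For each $j$, let $k$ minimize $|\mu_j'-30p\rho k\,e_1|$, and put $\hat\mu_j=\mu'_j+y_k-30p\rho k\,e_1$. Return
\[
\hat h_j=\sum_{a=1}^p\hat\mu_{j,a}z_a,\qquad \hat A=A'.
\]
\end{enumerate}
\end{algo}

No covariance is estimated, and the observations are not smoothed into a Cameron-Martin space. The geometry of $X$ enters only through $q$.

\section{Spaces of Interest}\label{sec:spaces}

In this section, $\K$ is a compact set of generic matrices that is the closure of its interior. The statements are special cases of Theorems~\ref{thm:euclid}, \ref{thm:upper} and~\ref{thm:lower}.

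\subsection{Euclidean Space}

Let $X=\R^d$ with its usual norm, and suppose that the state covariances have operator norm at most $\sigma^2$. We may take $w=\sigma\sqrt d$, and the minimax rate is
\[
\sigma\left\{T^{-1/(2m)}+(d/T)^{1/4}+(d/T)^{1/2}\right\}.
\]
The dimension enters through the same term $(d/T)^{1/4}$ as in \citet{DWYZ}, although the covariances are now unknown and unequal.

In fixed dimension, the slow rate occurs only when \emph{all} of the means are close. If their diameter is comparable to $\sigma$, then Algorithm~\ref{alg:moment} estimates every mean at the rate $T^{-1/2}$, even if some of them coincide or nearly coincide.

\subsection{Wiener Space and Fractional Brownian Motion}

Let $X=C_0([0,1],\R)$ with the supremum norm. Suppose that the noise in state $j$ is fractional Brownian motion with an unknown Hurst parameter $\nu_j\ge\nu_0>0$. Then $\sigma=1$, and Dudley's entropy bound gives a value of $w$ depending only on $\nu_0$. Arbitrary continuous mean curves are therefore estimated uniformly on $[0,1]$ with error $O(T^{-1/(2m)})$, where the constant now also depends on $\nu_0$. This cannot be improved, even when every state is known to have standard Brownian noise and its mean is known to lie in the Cameron-Martin space.

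\section{Theoretical Guarantees}\label{sec:theory}

We first show that short products of observations determine the hidden state, and we turn this into a stability bound. The main results are Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\subsection{Genericity and Short Products}

\begin{lemma}\label{lem:generic}
The generic matrices form an open set of full measure among the stochastic matrices, and $m(A)$ is locally constant on this set.
\end{lemma}

\begin{proof}
Simple eigenvalues and their eigenvectors vary continuously, and a simple real eigenvalue of a real matrix stays real under small real perturbations. This gives openness and local constancy.

Call an invertible complex matrix $\mathsf V=(\one,v_1,\ldots,v_{p-1})$ a frame. Let $u_0=\pi,u_1,\ldots,u_{p-1}$ be the rows of its inverse. Frames form an irreducible variety of dimension $p(p-1)$, and each of the finitely many instances of (G1) and (G2) is a Zariski open condition on it. We check that each instance holds for some frame.

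For (G1), choose a row $u_a$ with nonzero entries and $u_a\one=0$. The bilinear form $(y,z)\mapsto u_a(y\circ z)$ is nondegenerate on $\C^p$. The vector $\one$ is isotropic, and its orthogonal complement is $\ker u_a$. The form is therefore nondegenerate on $\ker u_a/\C\one$. Let $(v_b)_{b\ne0,a}$ lift an orthonormal basis of this quotient, and take any $v_a$ with $u_av_a=1$. The matrix in (G1) is then the identity.

For (G2), let $v_1,\ldots,v_{p-1}$ be a real basis of $\one^\perp$ whose Gram matrix is the Hilbert matrix. Then $\pi=\one^\top/p$, $\tilde u_a=v_a^\top/p$, and the $u_a$ form the dual basis in $\one^\perp$. Consider a linear relation among the rows in (G2). Evaluating it on the $v_b$ with $b\notin J\cup\{0\}$ gives a relation among the rows of a $|J'|\times(p-1-|J|)$ submatrix of the Hilbert matrix. All minors of that matrix are nonzero Cauchy determinants. Hence the coefficients of the $\tilde u_a$ vanish, and then so do the others. If $|J|+|J'|\le p-2$, the rows other than $\pi$ span a proper subspace of $\one^\perp$. Applying a suitable orthogonal map of $\one^\perp$ to the basis makes this subspace miss a given $e_i-e_j$.

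The frames that fail some condition thus form a subvariety $Z$ of dimension less than $p(p-1)$. It is invariant under rescaling of $v_1,\ldots,v_{p-1}$. The map
\[
Z\times\C^{p-1}\ni(\mathsf V,\lambda)\longmapsto \mathsf V\diag(1,\lambda)\mathsf V^{-1}
\]
is constant on the $(p-1)$-dimensional orbits of these rescalings, so its image has dimension less than $p(p-1)$. The image therefore lies in the zero set of a nonzero polynomial on $\{A\one=\one\}$, whose real points form a null set. The matrices with a zero or repeated eigenvalue also form a null set. Finally, time reversal is a smooth involution of the positive stochastic matrices, so it preserves null sets.
\end{proof}

For $x\in\R^p$, put $y_t=x_{s_t}$. For $l,r\in\{1,2\}$, define matrices $U_l$ and $W_r$ by
\begin{equation}\label{eq:UW}
U_l(\alpha,j)=\E\Big[1\{s_0=j\}\prod_{t\in\alpha}y_t\Big],\qquad
W_r(j,\beta)=\E\Big[\prod_{t\in\beta}y_t\,\Big|\,s_0=j\Big].
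\end{equation}
Here $\alpha$ ranges over the subsets of $\{-2p,\ldots,-1\}$ of size at most $l$, and $\beta$ ranges over the subsets of $\{1,\ldots,2p\}$ of size at most $r$. The empty set is included.

\begin{lemma}\label{lem:rank}
Let $A$ be generic, and let $x\in\R^p\setminus\{0\}$ satisfy $\pi x=0$. There are $l,r\in\{1,2\}$ with $l+r\le m(A)-1$ such that $U_l$ and $W_r$ both have rank $p$.
\end{lemma}

\begin{proof}
Let
\[
J=\{a\ge1:u_ax=0\},\qquad J'=\{a\ge1:\tilde u_ax=0\}.
\]
Since $x\ne0$, condition (G2) forces $|J|+|J'|\le p-2$. Since $x$ is real, each of these sets is closed under conjugation of eigenvalues. Each is thus empty or of size at least $\kappa(A)$, so at most $m(A)-3$ of the two sets are nonempty. Take $r=1$ if $J$ is empty and $r=2$ otherwise. Define $l$ from $J'$ in the same way. Then $l+r\le m(A)-1$.

Write $D=\diag(x)$. The columns of $W_r$ include $\one$ and $A^gx$ for $1\le g\le p$. If $r=2$, they also include $A^gDA^{g'}x$ for $1\le g,g'\le p$. By the Cayley-Hamilton theorem, the complex span of these vectors is $A$-invariant.

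Suppose that this span is proper. As the spectrum is simple, it is annihilated by some $u_a$, and $a\ne0$ because it contains $\one$. Since $\lambda_a\ne0$, we get $u_ax=0$. Thus $a\in J$ and $r=2$. Write $x=\sum_{b\in I}\chi_bv_b$, where $I=\{1,\ldots,p-1\}\setminus J$ is nonempty and every $\chi_b\ne0$. For $g'=1,\ldots,p$,
\[
0=u_aDA^{g'}x=\sum_{c\in I}\lambda_c^{g'}\chi_c\,u_aDv_c .
\]
The $\lambda_c$ are distinct and nonzero. It follows that, for every $c\in I$,
\[
0=u_aDv_c=\sum_{b\in I}\chi_b\,u_a(v_b\circ v_c),
\]
which contradicts (G1). Hence $W_r$ has rank $p$.

The matrix $\diag(\pi)^{-1}U_l^\top$ is the matrix $W_l$ of the reversed chain. The same argument applied to $\tilde A$ shows that it has rank $p$.
\end{proof}

\subsection{Stability of the Moment Equations}\label{sec:stability}

In Sections~\ref{sec:stability} to~\ref{sec:lower}, $\K$ is a compact set of generic matrices and $m$ is given by \eqref{eq:m}. We write $M_G$ for the moments of the candidate $(\pi,A,\mu)$. The next lemma makes no assumption on the competing candidate.

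\begin{lemma}\label{lem:stable}
Let $A\in\K$, and let $\mu_1,\ldots,\mu_p\in\R^d$ satisfy $\sum_j\pi_j\mu_j=0$ and $\diam\mu=1$. Suppose that a candidate $(\pi',A',\mu')$ satisfies
\[
|M_G(0)-M'_G(0)|\le\eta\le c
\]
for all patterns with $|G|\le m$. Then, after relabelling its states,
\[
\max_j|\mu_j-\mu'_j|\le C\eta,\qquad
\max_{i,j}|a_{ij}-a'_{ij}|\le C\eta/\Delta,
\]
where $\Delta=\min_{i\ne j}|\mu_i-\mu_j|$. The second bound is vacuous if $\Delta=0$.
\end{lemma}

\begin{proof}
Choose a unit vector $e$ such that the numbers $x_j=\langle e,\mu_j\rangle$ have diameter one. The pairs $(A,x)$ with $A\in\K$, $\pi x=0$ and $\diam x=1$ form a compact set. On it, consider the maximum, over $l+r\le m-1$, of the smaller of the $p$th singular values of $U_l$ and $W_r$. This function is continuous, and it is positive by Lemma~\ref{lem:rank}. We may therefore choose $l,r$ such that $U=U_l$ has a left inverse $U^+$ and $W=W_r$ has a right inverse $W^+$, both of norm at most $C$.

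Define $U'$ and $W'$ by \eqref{eq:UW} for the second candidate, using the same $e,l,r$. For a unit vector $f$, let $D_f=\diag(\langle f,\mu_j\rangle)$, and define $D'_f$ likewise. By the Markov property, each entry of
\[
UW,\qquad UD_fW,\qquad UAW,\qquad U\one
\]
is the expectation of a product of at most $m$ unit linear functionals of $\mu_{s_t}$, taken at distinct times in $[-2p,2p+1]$. Each entry is thus within $\eta$ of its primed counterpart. With $Q=U^+U'$ and $R=W'W^+$, this gives
\[
QR=I+O(\eta),\quad QD'_fR=D_f+O(\eta),\quad QA'R=A+O(\eta),\quad Q\one=\one+O(\eta).
\]
Both $Q$ and $R$ are $p\times p$. For small $\eta$ they are invertible, and $R^{-1}=(QR)^{-1}Q$. Hence
\begin{equation}\label{eq:similar}
R^{-1}D'_fR=D_f+O(\eta),\quad R^{-1}A'R=A+O(\eta),\quad R^{-1}\one=\one+O(\eta).
\end{equation}

Choose $f$ such that $|\langle f,z\rangle|\ge c|z|$ for every difference $z$ of two of the $2p$ points $\mu_i,\mu_j'$. For small $c$, a uniformly random unit vector has this property with positive probability. Apply Gershgorin's theorem to the first equation of \eqref{eq:similar}, counting the eigenvalues in each connected union of discs. After relabelling, it gives $|\langle f,\mu_j-\mu'_j\rangle|\le C\eta$ for every $j$. The first assertion follows.

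The second assertion is trivial unless $\eta/\Delta$ is small. In that case, the diagonal entries of $D_f$ are $c\Delta$ apart. Integrating resolvents over circles of radius $c\Delta/3$ about these entries shows that the spectral projections satisfy
\[
R^{-1}e_je_j^\top R=e_je_j^\top+O(\eta/\Delta).
\]
Apply both sides to $R^{-1}\one=\one+O(\eta)$. We obtain $R^{-1}e_j=e_j+O(\eta/\Delta)$, and so $R=I+O(\eta/\Delta)$. The second equation of \eqref{eq:similar} completes the proof.
\end{proof}

The following consequence does not require Gaussian noise.

\begin{theorem}\label{thm:euclid}
Let $Y_t=\mu_{s_t}+\zeta_t$ be a stationary HMM in $\R^d$ whose transition matrix lies in a compact set $\K$ of generic matrices. Suppose that in every state, $\E\zeta_t=0$ and $\E|\zeta_t|^2\le\sigma^2$. Put
\[
\eps=\diam\mu,\qquad \Delta=\min_{i\ne j}|\mu_i-\mu_j|,\qquad
b_n=\frac{(\sigma+\eps)^m}{\eps^{m-1}\sqrt n}\in(0,\infty].
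\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:moment} satisfies, after relabelling,
\[
\max_j|\mu_j'-\mu_j|\le C\min\Big\{b_n,\ \frac{\sigma}{n^{1/(2m)}}+\frac{\eps}{\sqrt n}\Big\},\qquad
\max_{i,j}|a'_{ij}-a_{ij}|\le \frac{Cb_n}{\Delta}.
\]
\end{theorem}

\begin{proof}
The times in a pattern are distinct. Conditional independence therefore gives $\E\hat M_G(\mu_1)=M_G(\mu_1)$, and shows that each summand has second moment at most $(\sigma+\eps)^{2|G|}$. The covariance between summands with disjoint windows is that of their conditional expectations given the states. It decays geometrically in the gap, because the entries of $A$ are bounded below. By Chebyshev's inequality, the true candidate is feasible with probability at least $1-\delta$ if $C_1$ is large enough. We work on this event, on which $\diam\mu'\le\eps$.

Let $\bar\mu=\sum_j\pi_j\mu_j$ and $\bar\mu'=\sum_j\pi'_j\mu'_j$. A pattern of size one gives $|\bar\mu-\bar\mu'|\le C(\sigma+\eps)/\sqrt n$. Consequently,
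\begin{equation}\label{eq:crude}
\max_{i,j}|\mu'_i-\mu_j|\le C(\eps+\sigma/\sqrt n).
\end{equation}
In particular, both $\mu_1$ and $\mu_1'$ are within $C(\sigma+\eps)$ of $\bar\mu$. Expanding the tensor products, we may move the centre to $\bar\mu$ in both sets of feasibility inequalities. This yields
\begin{equation}\label{eq:close}
|M_G(\bar\mu)-M'_G(\bar\mu)|\le C(\sigma+\eps)^{|G|}/\sqrt n
\end{equation}
for all patterns.

If $\eps=0$, then \eqref{eq:crude} proves the theorem. Otherwise, translate both candidates by $-\bar\mu$ and divide by $\eps$. Their moments of order at most $m$ then differ by at most $\eta=Cb_n/\eps$. If $\eta\le c$, Lemma~\ref{lem:stable} gives the bounds $Cb_n$ and $Cb_n/\Delta$. If $\eta>c$, then $\Delta\le\eps\le Cb_n$. The bound on the transitions is then trivial, and the bound $Cb_n$ on the means follows from \eqref{eq:crude}.

For the remaining bound, use \eqref{eq:crude} when $\eps\le\sigma n^{-1/(2m)}$. When $\eps>\sigma n^{-1/(2m)}$, use
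\begin{equation}\label{eq:bn}
b_n\le C(\sigma^m\eps^{1-m}+\eps)/\sqrt n ,
\end{equation}
whose first term is then at most $C\sigma n^{-1/(2m)}$.
\end{proof}

\subsection{Upper Bounds in Locally Convex Spaces}

To control the first step of Algorithm~\ref{alg:full}, we need one classical inequality.

\begin{theorem}[Chevet's Inequality; see \citealp{LT}, Section 3.3]
Let $\xi_1,\ldots,\xi_k$ be independent with centred Radon Gaussian law $\gamma$, let $Z$ be standard normal in $\R^k$, and let $S\subset\R^k$ be bounded and symmetric. For an absolute constant $C$,
\[
\E\sup_{a\in S}q\Big(\sum_ta_t\xi_t\Big)\le C\Big\{w(\gamma)\sup_{a\in S}|a|+\sigma(\gamma)\,\E\sup_{a\in S}\langle a,Z\rangle\Big\}.
\]
\end{theorem}

\begin{lemma}\label{lem:subspace}
For a suitable $C_2$, every $T\ge T_0$ and every model in $\M(\K,\sigma,w)$, the first step of Algorithm~\ref{alg:full} finds, with probability at least $1-\delta$, a subspace $V$ such that $\max_j\dist_q(h_j,V)\le C\omega$.
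\end{lemma}

\begin{proof}
We begin with the products of noises. Let $\xi_1,\ldots,\xi_k\sim\gamma_i$ and $\xi'_1,\ldots,\xi'_k\sim\gamma_j$ be independent, and let $S=\{(f(\xi_t))_{t\le k}:f\in\F\}$. Chevet's inequality for the Euclidean unit ball gives
\[
\E\sup_{a\in S}|a|\le C(w+\sigma\sqrt k).
\]
Moreover, $\E\sup_{a\in S}\langle a,Z\rangle=\E q(\sum_tZ_t\xi_t)\le w\sqrt k$. A second application, conditionally on the $\xi_t$, yields
\begin{equation}\label{eq:chaos}
\E\sup_{f\in\F}\Big|\sum_{t\le k}f(\xi_t)f(\xi_t')\Big|\le C(w^2+\sigma w\sqrt k).
\end{equation}

Return to the HMM. Fix $g\le p$ and condition on the states. Partition the indices $t\le n$ according to the pair $(s_t,s_{t+g})$ and the parity of $\lfloor t/g\rfloor$. Within each of these $2p^2$ classes, the sets $\{t,t+g\}$ are disjoint, so \eqref{eq:chaos} applies. Therefore
\[
\E\sup_{f\in\F}\Big|\frac1n\sum_{t\le n}f(\xi_t)f(\xi_{t+g})\Big|\le C\omega^2 .
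\]
Within each class, the sums $n^{-1}\sum_t\xi_t$ and $n^{-1}\sum_t\xi_{t+g}$ have expected seminorm at most $w/\sqrt n\le\omega$. The empirical frequency of $(s_t,s_{t+g})=(i,j)$ differs from $\pi_i(A^g)_{ij}$ by $O(n^{-1/2})$ in expectation.

Write $x_f=(f(h_j))_{j\le p}$. By Markov's inequality, with probability at least $1-\delta$ we have, for all $f\in\F$ and $g\le p$,
\[
\Big|\frac1n\sum_{t\le n}f(O_t)f(O_{t+g})-x_f^\top\diag(\pi)A^gx_f\Big|
\le C\Big(\frac{|x_f|^2}{\sqrt n}+|x_f|\omega+\omega^2\Big).
\]
As $|\det A|$ is bounded below on $\K$, the Cayley-Hamilton theorem expresses $I$ as a combination of $A,\ldots,A^p$ with bounded coefficients. Hence $\max_{g\le p}|x^\top\diag(\pi)A^gx|\ge c|x|^2$ for all $x$. For $T\ge T_0$, it follows that
\[
c|x_f|^2-C\omega^2\le N(f)\le C|x_f|^2+C\omega^2\qquad\text{for all }f\in\F .
\]

Some subspace in the enumeration is within $\omega$ of every $h_j$. By the upper inequality, it passes the test if $C_2$ is large enough. By the lower inequality, any $V$ that passes the test satisfies $|x_f|\le C\omega$ for all $f\in\F$ vanishing on $V$. Now apply \eqref{eq:HB}.
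\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\K$ be a compact set of generic matrices, and let $\psi_T$ be given by \eqref{eq:rate} and \eqref{eq:m}. There are constants $C$ and $T_0$, depending only on $p$, $\K$ and $\delta$, such that for every $T\ge T_0$ and every model in $\M(\K,\sigma,w)$, the output of Algorithm~\ref{alg:full} satisfies
\[
\dM(\hat h,h)\le C\psi_T
\]
with probability at least $1-\delta$. If in addition $\Delta=\min_{i\ne j}q(h_i-h_j)\ge C\psi_T$, then on the same event and with the same relabelling,
\[
\max_{i,j}|\hat a_{ij}-a_{ij}|\le\frac{C}{\sqrt T}\Big\{1+\Big(\frac\sigma\Delta\Big)^m+\frac\sigma\Delta\sqrt{\log T}\Big\}.
\]
\end{theorem}

\begin{proof}
Given all earlier states and observations, the law of a segment has density at most $1/\min_j\pi_j$ with respect to its stationary law. We may therefore apply results for stationary data to each segment in turn, after decreasing their failure probabilities by a constant factor.

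For $x\in X$ and $y\in V$, we have $q(x-\Pi x)\le q(x-y)+q(\Pi(y-x))\le(p+1)q(x-y)$. Lemma~\ref{lem:subspace} thus gives
\begin{equation}\label{eq:proj}
\max_jq(h_j-\Pi h_j)\le C\omega .
\end{equation}
Given the first segment, the later $Y_t$ form an HMM with means $\mu_j=(f_a(h_j))_a$. Its noise $\zeta_t$ is Gaussian, with coordinate variances at most $\sigma^2$. For $T\ge T_0$, outside an event of probability $\delta/3$, the second segment visits every state and $|\zeta_t|\le\rho$ throughout the last two segments.

On this event, observations from the same state are within $2\rho$ of one another. Each state $j$ thus belongs to a single component $k(j)$. There are at most $p$ components, each of diameter at most $6p\rho$. A third-segment observation from state $j$ is within $2\rho$ of component $k(j)$. It is more than $2\rho$ from every other component, since otherwise the two would have been joined. The modified third segment therefore equals $\mu^\circ_{s_t}+\zeta_t$, where
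\[
\mu_j^\circ=\mu_j-y_{k(j)}+30p\rho\,k(j)e_1,\qquad |\mu^\circ_j-30p\rho\,k(j)e_1|\le7p\rho .
\]

The points $\mu_j^\circ$ are determined by the states and observations of the first two segments, and their diameter is at most $C\rho$. Apply Theorem~\ref{thm:euclid} to the HMM $\mu^\circ_{s_t}+\zeta_t$. After relabelling,
\[
\max_j|\mu'_j-\mu_j^\circ|\le C(\sigma T^{-1/(2m)}+\rho T^{-1/2})\le C\sigma T^{-1/(2m)} .
\]
For $T\ge T_0$ this is at most $\rho$, so the last step of the algorithm undoes the correct translations. Hence
\[
q(\hat h_j-\Pi h_j)\le\sqrt p\,|\hat\mu_j-\mu_j|\le C\sigma T^{-1/(2m)} .
\]
Together with \eqref{eq:proj}, this proves the first assertion.

If $\Delta\ge C\psi_T$, then \eqref{eq:proj} shows that the $\mu_j$ are $c\Delta$ apart. The $\mu^\circ_j$ then have separation $\Delta^\circ\ge c\min\{\Delta,\rho\}$. Their diameter lies between $\Delta^\circ$ and $C\rho$. By Theorem~\ref{thm:euclid} and \eqref{eq:bn}, the error in the transitions is at most $CT^{-1/2}\{(\sigma/\Delta^\circ)^m+\rho/\Delta^\circ\}$, which gives the second assertion.
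\end{proof}

\subsection{Matching Lower Bounds}\label{sec:lower}

We now construct models with different means whose observations are hard to tell apart.

\begin{definition}
Let $x,x'\in[-1,1]^p$, and let $A,A'$ have stationary laws $\pi,\pi'$ with $\pi x=\pi'x'=0$. Write $D=\diag(x)$ and $D'=\diag(x')$. The pairs $(A,x)$ and $(A',x')$ \emph{agree below order $k$} if there are $\beta\in(0,1]$ and stochastic matrices $B,B'$, with stationary laws $\pi,\pi'$, such that
\[
A=(1-\beta)B+\beta\one\pi,\qquad A'=(1-\beta)B'+\beta\one\pi',
\]
and such that, for all $i<k$ and all integers $g_1,\ldots,g_{i-1}\ge0$,
\begin{equation}\label{eq:agree}
\pi DB^{g_1}D\cdots B^{g_{i-1}}D\one=\pi'D'B'^{g_1}D'\cdots B'^{g_{i-1}}D'\one .
\end{equation}
\end{definition}

Equation \eqref{eq:agree} says that the signals driven by $B$ and $B'$ have the same joint moments of order less than $k$, with repeated times allowed.

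\begin{lemma}\label{lem:twin}
Let $A$ be generic. Every neighbourhood of $A$ contains a matrix $A'$ for which there are vectors $x,x'$, with different sets of entries, such that $(A,x)$ and $(A',x')$ agree below order $m(A)$.
\end{lemma}

\begin{proof}
Let $J\subset\{1,\ldots,p-1\}$ index a real eigenvalue if $\kappa(A)=1$, and a conjugate pair if $\kappa(A)=2$. The spectral projection $P=\sum_{a\in J}v_au_a$ is real. It commutes with $A$, has trace $\kappa(A)$, and satisfies $\pi P=0$ and $P\one=0$.

Impose on $x$ the equation $\pi x=0$. If $m(A)\ge4$, also impose $u_ax=0$ for $a\in J$. If $m(A)=5$, further impose $\tilde u_ax=0$ for $a\in J$. There are $(m(A)-3)\kappa(A)\le p-2$ additional equations. By (G2), the solution space lies in no hyperplane $\{x_i=x_j\}$. It is invariant under conjugation, so it contains a real vector $x$ with distinct entries. Scale it so that $\max_j|x_j|=1/2$. With $D=\diag(x)$, we have
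\begin{equation}\label{eq:blind}
PD\one=0\quad\text{if }m(A)\ge4,\qquad \pi DP=0\quad\text{if }m(A)=5 .
\end{equation}

Take $0<\beta<\min_{i,j}a_{ij}$ and $B=(A-\beta\one\pi)/(1-\beta)$. This is a positive stochastic matrix that commutes with $P$. Since $D$ has simple real spectrum, for small $t>0$ we can write
\[
D+tP=S\diag(x')S^{-1}
\]
with $x'$ and $S$ real, and with $x'\to x$ and $S\to I$ as $t\to0$. Rescale the columns of $S$ so that $S\one=\one$. Put
\[
A'=S^{-1}AS,\qquad B'=S^{-1}BS,\qquad \pi'=\pi S .
\]
For small $t$, the matrices $A'$ and $B'$ are positive and stochastic, with stationary law $\pi'$. Also $A'=(1-\beta)B'+\beta\one\pi'$ lies in the given neighbourhood. The entries of $x'$ are distinct, and their sum exceeds that of $x$ by $t\kappa(A)$. The two sets of entries thus differ.

The right side of \eqref{eq:agree} equals the left side with each $D$ replaced by $D+tP$. Expand this product, and consider a nonzero term containing $P$. Its first $P$ must be preceded by at least one $D$, because $\pi P=0$. If $m(A)=5$, it must be preceded by at least two, by \eqref{eq:blind} and $BP=PB$. Likewise, its last $P$ must be followed by at least one $D$, and by at least two if $m(A)\ge4$. The term therefore has order at least $m(A)$. This proves \eqref{eq:agree}, and the case $i=1$ gives $\pi'x'=0$.
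\end{proof}

\begin{lemma}\label{lem:KL}
Suppose that $(A,x)$ and $(A',x')$ agree below order $k\ge2$. Let $Q_r$ and $Q_r'$ be the corresponding laws of $(rx_{s_t}+Z_t)_{t\le T}$ and $(rx'_{s'_t}+Z_t)_{t\le T}$, where the $Z_t$ are independent standard normal variables. Then, for all $r>0$ and all $T$,
\[
\KL(Q_r\,\|\,Q_r')\le C_{k,\beta}\,Tr^{2k}.
\]
\end{lemma}

\begin{proof}
Generate the first chain as follows. At each step, with probability $\beta$, draw the state afresh from $\pi$; otherwise, move according to $B$. Do the same for the second chain. The refresh times have the same law in both models. Given these times, the series splits into independent blocks, each driven by a stationary $B$- or $B'$-chain.

Consider a block of length $\ell$, and put $v=\ell r^2$. Its signal vectors $\theta,\theta'\in\R^\ell$ are centred, have squared length at most $v$, and share all moments of order less than $k$. The density of the observed block with respect to the standard normal law $\varphi$ is
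\[
\Lambda(y)=\E\exp(\langle\theta,y\rangle-|\theta|^2/2),
\]
and $\Lambda'$ is defined likewise. Jensen's inequality gives $\Lambda'\ge e^{-v/2}$. Squaring, integrating and expanding the exponential gives
\[
\int(\Lambda-\Lambda')^2d\varphi=\sum_{i\ge0}\frac{|\E\theta^{\otimes i}-\E\theta'^{\otimes i}|^2}{i!}\le4\sum_{i\ge k}\frac{v^i}{i!}.
\]
If $v\le1$, the $\chi^2$ divergence of the block is thus at most $Cv^k$, and so is its Kullback-Leibler divergence. If $v>1$, convexity bounds the latter by $2v\le2v^k$.

By convexity and additivity, $\KL(Q_r\|Q'_r)\le Cr^{2k}\,\E\sum\ell^k$, where the sum is over blocks. There are at most $T$ possible starting times, and the length of a block starting at a given time is dominated by a geometric variable. The expected sum is therefore at most $C_{k,\beta}T$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\K$ be a compact set of generic matrices that is the closure of its interior. There is $c>0$, depending only on $p$ and $\K$, such that the following hold for every $T\ge1$ and every estimator $\hat h$.
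\begin{enumerate}
\item Let $\gamma$ be any centred Radon Gaussian measure with $\sigma(\gamma)>0$. There is a model with $A\in\K$, all $\gamma_j=\gamma$, and all $h_j\in H(\gamma)$, under which
\[
\dH(\hat h,h)\ge c\,\sigma(\gamma)T^{-1/(2m)}
\]
with probability at least $1/4$.
\item Suppose that $q$ is infinite dimensional, or that $(X,q)$ is Euclidean of dimension at least $w^2/\sigma^2$. There is a model in $\M(\K,\sigma,w)$ under which $\dH(\hat h,h)\ge c\,\psi_T$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:generic}, some interior point $A$ of $\K$ has $m(A)=m$. Fix $A'\in\K$ and $x,x'$ as in Lemma~\ref{lem:twin}. Choose $z\in H(\gamma)$ of unit Cameron-Martin norm with $q(z)\ge\sigma(\gamma)/2$. Consider the two models with these transition matrices and with means $rx_jz$ and $rx'_jz$. Their sets of means are at Hausdorff distance at least $cr\sigma(\gamma)$.

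By the Cameron-Martin formula, both likelihoods depend on $O_t$ only through the measurable linear functional associated with $z$. The values of this functional have laws $Q_r$ and $Q'_r$. If $r$ is a small constant times $T^{-1/(2m)}$, Lemma~\ref{lem:KL} and Pinsker's inequality bound the total variation distance between the models by $1/2$. Every test between them then errs with probability at least $1/4$ under one of the two. This proves the first assertion.

For the second assertion, it suffices to obtain each term of $\psi_T$ separately. The first term follows by taking for $\gamma$ the law of $\sigma Zz$, where $Z$ is standard normal and $q(z)=1$.

Let $d=\lfloor w^2/\sigma^2\rfloor$. If $d$ is below a large absolute constant, the other two terms are at most a constant times the first, and we are done. Otherwise, choose a linear map $\iota:\R^d\to X$ with
\[
|y|/2\le q(\iota y)\le|y|\qquad\text{for all }y\in\R^d .
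\]
In the Euclidean case this is immediate. In the infinite dimensional case it is Dvoretzky's theorem, which states that every infinite dimensional normed space contains almost isometric copies of every Euclidean space \citep[Section 9.1]{LT}. Let every $\gamma_j$ be the law of $\sigma\iota Z$, with $Z$ standard normal in $\R^d$. Then $\sigma(\gamma_j)\le\sigma$ and $w(\gamma_j)\le\sigma\sqrt d\le w$.

There is a set $\Theta$ of at least $e^{c_0d}$ unit vectors in $\R^d$, with $c_0>0$ absolute, whose pairwise inner products lie in $[-1/2,1/2]$. Given $x\in\R^p$ with $\max_j|x_j|=1$, let $\mathbb P_\theta$ be the model with matrix $A$ and means $h_j=\sigma rx_j\iota\theta$. Let $\mathbb P_0$ be the model with all means zero. Distinct elements of $\Theta$ give sets of means at Hausdorff distance at least $\sigma r\sqrt3/4$. Suppose that
\begin{equation}\label{eq:fano}
\KL(\mathbb P_\theta\|\mathbb P_0)\le c_0d/2\qquad\text{for all }\theta\in\Theta .
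\end{equation}
Fano's inequality then shows that, under some $\mathbb P_\theta$, the loss is at least $c\sigma r$ with probability at least $1/4$.

For $x=\one$, the divergence in \eqref{eq:fano} is $Tr^2/2$. We may take $r=c\sqrt{d/T}$, which gives the term $wT^{-1/2}$. For $x$ with $\pi x=0$, the pairs $(A,x)$ and $(A,0)$ agree below order two, so Lemma~\ref{lem:KL} bounds the divergence by $CTr^4$. We may take $r=c(d/T)^{1/4}$, which gives the term $\sqrt{\sigma w}\,T^{-1/4}$.
\end{proof}

Since $\dH\le\dM$, Theorems~\ref{thm:upper} and~\ref{thm:lower} together identify the minimax rate for both losses.

\subsection{Exceptional Transition Matrices}

Invertibility of $A$ is the usual hypothesis in the identifiability theory of HMMs. It does not suffice for the rate above. To find the exponent that it does give, we use the following comparison.

\begin{theorem}[Moment Comparison; \citealp{WY}, Proposition 1]\label{thm:WY}
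Suppose that two probability measures on $[-1,1]$ each have at most $p$ atoms, and that their first $2p-1$ moments differ by at most $\eta$. Then their $1$-Wasserstein distance is at most $Cp\,\eta^{1/(2p-1)}$.
\end{theorem}

\begin{theorem}\label{thm:except}
Let $\K$ be a compact set of positive stochastic matrices, not necessarily generic.
\begin{enumerate}
\item Suppose that, for some $\beta\in(0,1]$, $\K$ contains $(1-\beta)I+\beta\one\pi$ for all $\pi$ in a nonempty open subset of the simplex. Then the first assertion of Theorem~\ref{thm:lower} holds with $T^{-1/(4p-2)}$ in place of $T^{-1/(2m)}$.
\item Suppose that every matrix in $\K$ is invertible. For $T\ge T_0$, there is an estimator such that, under every model in $\M(\K,\sigma,w)$, with probability at least $1-\delta$,
\[
\dH(\hat h,h)\le C\Big\{\frac{\sigma\sqrt{\log T}}{T^{1/(4p-2)}}+\frac{\sqrt{\sigma w}}{T^{1/4}}+\frac{w}{T^{1/2}}\Big\}.
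\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\pi$ in the given open set, and take $x\in(-1,1)^p$ with distinct entries and $\pi x=0$. The map
\[
(\pi,x)\longmapsto\Big(\sum_j\pi_jx_j^i\Big)_{i=0}^{2p-1}
\]
on $\R^{2p}$ has a nonsingular Jacobian there, namely a confluent Vandermonde matrix with rescaled columns. Changing only the last moment gives a nearby $(\pi',x')$ with the same moments up to order $2p-2$. We have $x'\ne x$, since $p$ distinct atoms and the moments up to order $p-1$ determine the weights. As $x'$ is close to $x$, their sets of entries differ. With $B=B'=I$, the two resulting pairs agree below order $2p-1$. The first two paragraphs of the proof of Theorem~\ref{thm:lower} now give the first assertion.

For the second assertion, modify Algorithm~\ref{alg:moment} by requiring $A'\in\K$, taking $L=4p^2$, and allowing patterns of size up to $2p-1$. The proofs of \eqref{eq:crude} and \eqref{eq:close} are unchanged. The polynomial
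\[
\phi(z)=1-\det(I-zA^{-1})\det(I-zA'^{-1})
\]
has degree at most $2p$, bounded coefficients and no constant term. It satisfies $\phi(A)=\phi(A')=I$.

Choose a unit vector $f$ as in the proof of Lemma~\ref{lem:stable}. Put $x_j=\langle f,\mu_j-\bar\mu\rangle/\{C(\sigma+\eps)\}$, and define $x'_j$ by replacing $\mu_j$ with $\mu'_j$. For large $C$, all of these numbers lie in $[-1,1]$. For $i\le2p-1$,
\[
\sum_j\pi_jx_j^i=\pi D\,\phi(A)D\cdots\phi(A)D\one
\]
is a bounded linear combination of moments over patterns. The same combination applies to the primed candidate. By \eqref{eq:close}, the first $2p-1$ moments of the two atomic measures thus differ by $O(n^{-1/2})$. All weights are bounded below on $\K$, so the Hausdorff distance between the supports is at most a constant times the Wasserstein distance. Theorem~\ref{thm:WY} and the choice of $f$ give
\[
\dH(\mu,\mu')\le C(\sigma+\eps)n^{-1/(4p-2)} .
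\]

The proof of Lemma~\ref{lem:subspace} used only positivity and invertibility. We may therefore repeat the proof of the first assertion of Theorem~\ref{thm:upper}, using the last display with $\eps\le C\rho$ in place of Theorem~\ref{thm:euclid}.
\end{proof}

The case $\beta=1$ is that of independent observations. The five-state matrix in the simulations of \citet{KLH} has the exceptional form with $\beta=0.45$. Over a small closed ball about that matrix, the minimax exponent is therefore $1/18$. Over any closed ball of generic matrices, however near to it, the exponent is at least $1/10$.

\section{Future Investigations}\label{sec:future}

\subsection{Constants and Computation}

Our constants come from compactness, and we have not bounded their growth in $p$. Nor do we claim that Algorithm~\ref{alg:full} is computationally efficient. It would be useful to have quantitative forms of (G1) and (G2), and to know whether likelihood methods attain the same rate in the cases where a likelihood is available.

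\subsection{A Known Gaussian Measure}

The middle term of \eqref{eq:rate} is sharp over all noise laws with given $\sigma$ and $w$. For one fixed Gaussian measure, our results determine the order of the error as $T\to\infty$. The best coefficient of $T^{-1/4}$, which matters at moderate sample sizes, may then be a smaller invariant of the embedding of $H(\gamma)$ into $(X,q)$.

\subsection{Structured Chains}

Reversible chains, chains with forbidden transitions, and the chains arising from the semi-Markov models of \citet{HKH} form families that can have measure zero among all stochastic matrices. Each such family may have its own typical exponent. Determining these exponents would show which structural assumptions on the hidden chain help or hinder the recovery of similar states.

\end{document}
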